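# Globally Optimal Rate Allocation for Data Aggregation in Single-Radio Sensor Networks: A Sharp Threshold at α = ln 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the non-convex rate allocation problem that Su, Gao, Yang and Cao formulated for data aggregation trees and solved approximately. We assume throughout that links sharing a node conflict. Let $c\le1$ bound the normalized link capacities, and put $\theta=-\ln(1-c/2)\le\ln2$. We first show that a power substitution makes the original problem exactly convex for a class of utilities containing every weighted $\alpha$-fair utility with $\alpha\ge\theta$. Given exact max-weight scheduling and positive, strictly feasible minimum rates, a distributed algorithm then approaches the global optimum. We next prove that $\theta$ is sharp: under node-exclusive interference, high-precision $\alpha$-fair optimization is polynomial for $\alpha\ge\theta$ and NP-hard for $0<\alpha<\theta$. Finally, for arbitrary nonnegative increasing concave utilities, we reduce $(1-\varepsilon)$-approximation to $(n+1)^{3/\varepsilon}$ convex programs, where $n$ is the number of sources. Under node-exclusive interference we give a fully polynomial approximation scheme.

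**Categories and Subject Descriptors:** C.2.1 [Network Architecture and Design]: Wireless communication; G.1.6 [Optimization]: Global optimization

**General Terms:** Algorithms, Theory

**Keywords:** Sensor Networks, Data Aggregation, Utility Maximization, Hidden Convexity, Approximation Schemes

## 1. INTRODUCTION

A sensor network saves bandwidth by merging readings that carry the same timestamp. When sources sample independently at rates $x_s$, the merged stream has rate $1-\prod_s(1-x_s)$. Su, Gao, Yang and Cao [1] built a utility maximization problem $\mathbf P$ on this law. Since $\mathbf P$ is non-convex, they solve a convex relaxation and map its schedule back. Their Theorems 2 and 3 bound the loss in terms of the relaxed solution and its dual variables. This loss can be arbitrarily large, even for proportional fairness (Section 10). We therefore ask: "*For which utilities can the optimum of the original problem be reached efficiently, and how close can one get for the others?*"

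**Challenge I:** Capacity constraints are linear in $x$, whereas aggregation is linear in $-\ln(1-x)$. Linearizing either one destroys the convexity of the other.

**Challenge II:** The failure of a particular substitution does not show that a problem is hard. Moreover, the sink limits the total traffic to a constant, so a hardness proof cannot use many heavily loaded subtrees.

Our starting point is that an aggregation node with one radio must both receive and send, so its outgoing rate is at most $c/2$. This limits the curvature of the aggregation law. With $\theta=-\ln(1-c/2)$, we obtain three results for single-radio networks.

- **Zero gap.** If each $x^\theta U_s'(x)$ is nonincreasing, $\mathbf P$ is equivalent to a convex program, whatever further conflicts are present (Theorem 1). This includes proportional fairness. With exact max-weight scheduling and positive, strictly feasible minimum rates, a distributed algorithm returns feasible allocations whose utilities approach the optimum of $\mathbf P$ (Theorem 2).
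- **A sharp threshold.** Fix rational $c$ and $\alpha>0$. For weighted $\alpha$-fair utilities and node-exclusive interference, additive error $\varepsilon$ is attainable in time polynomial in the input size and $\log(1/\varepsilon)$ if $\alpha\ge\theta$. For $\alpha<\theta$ the task is NP-hard (Theorem 3).
- **Arbitrarily small gap for all concave utilities.** If the utility at the minimum rates is finite, a fraction $1-\varepsilon$ of the optimal gain over it is obtained from $(n+1)^{3/\varepsilon}$ convex programs over the capacity region (Theorem 4). Under node-exclusive interference, the number of operations is polynomial in the network size and $1/\varepsilon$ (Theorem 5).

Section 2 reviews earlier work, and Sections 3 and 4 state the model and the problem. Section 5 derives the convex form, which Section 6 solves. Section 7 proves the threshold, and Section 8 treats general utilities. Section 9 discusses dual-role nodes, Section 10 compares our guarantees with [1], and Section 11 concludes.

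## 2. RELATED WORK

We review utility maximization first, and then the sources of our techniques.

The utility framework is due to Kelly, Maulloo and Tan [2], and $\alpha$-fairness to Mo and Walrand [3]. Its combination with wireless scheduling is surveyed in [4]. The closest work is [1], from which we take the model, the problem and the quantity $-\ln(1-x)$. We know of no earlier exact convex form, approximation scheme or hardness threshold for that problem.

Hidden convexity is well known in other wireless models. Logarithmic substitutions convexify random access [5] and the 802.11 rate region [6]. As noted in [7], they cover $\alpha$-fair utilities only for $\alpha\ge1$. We follow the same general idea, but a power substitution and the single-radio bound take us below $1$.

Our distributed algorithm adapts the averaged saddle-point method of Nedić and Ozdaglar [8]. Quadratic programming with one non-convex direction is NP-hard by Pardalos and Vavasis [9]. We need a version whose constraints follow a tree. To prove it, we combine the Chinese remainder encoding of satisfiability [10] with the folding construction for interpolants of the square function [11, 12]. Theorem 5 uses rounding and dynamic programming in the tradition of knapsack schemes [13].

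## 3. SYSTEM MODEL

### 3.1 Aggregation Model

The network is a tree with $N$ links directed to a sink. Its $n$ leaves are the sources, and we identify each source with its outgoing link. All other links are *aggregation links*. Link $l$ has capacity $c_l\in(0,c]$, where $c\le1$.

Interference is described by a conflict graph on the links. We make the **single-radio assumption** that any two links sharing a node conflict. If there are no other conflicts, the model is *node-exclusive*. This is the model adopted in Section 6.4 of [1].

### 3.2 Probabilistic Rate Model

Source $s$ samples in each subslot with probability $x_s$, independently of the other sources. Readings from the same subslot are merged into one packet wherever they meet.

## 4. PROBLEM FORMULATION

### 4.1 Terminology

Let $C(l)$ be the set of child links of $l$, and $S_l$ the set of sources whose data cross $l$. A source is *direct* if its link ends at the sink, and *relayed* otherwise. Define
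$$F_l(x)=1-\prod_{s\in S_l}(1-x_s),\qquad z_l=-\ln(1-F_l)=\sum_{s\in S_l}z_s .$$

Each utility $U_s$ is increasing, concave and continuously differentiable on $(0,1)$, and extends to $0$ by its limit. We write $U(x)=\sum_sU_s(x_s)$. Weighted $\alpha$-fair utilities are positive multiples of $x^{1-\alpha}/(1-\alpha)$, or of $\ln x$ when $\alpha=1$.

### 4.2 Constraints

The capacity region $\Pi$ is the convex hull of the rate vectors of the independent sets of the conflict graph. It is closed under decreasing coordinates toward zero. Every $r\in\Pi$ satisfies
$$\sum_{l\text{ incident to }u}r_l/c_l\le1\qquad\text{for every node }u.\tag{1}$$
In the node-exclusive model, (1) and $r\ge0$ describe $\Pi$ exactly, because they describe the scaled matching polytope of a bipartite graph.

Each source has a minimum rate $m_s\ge0$, and each link a maximum rate $M_l<1$. The aggregation constraint of [1] requires $x_l\ge1-\prod_{i\in C(l)}(1-x_i)$. The smallest link rates satisfying it are the $F_l(x)$, and larger ones never help.

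### 4.3 The Problem

The problem of [1] is therefore
$$\mathbf P:\quad\max\ U(x)\quad\text{subject to}\quad F(x)\in\Pi,\quad F(x)\le M,\quad x\ge m .$$
We assume that it is feasible and that its optimal value $P^*$ is finite. If $x$ is feasible, so is every $x'$ with $m\le x'\le x$.

## 5. EQUIVALENT CONVEX PROBLEM

### 5.1 Variable Substitution

We begin by bounding the traffic. Recall that $\theta=-\ln(1-c/2)$.

**Lemma 1.** At every feasible point, $z_l\le\theta$ for each link other than a direct source link. Moreover, $\sum_{s\text{ relayed}}z_s\le2\ln2$.

PROOF. For an aggregation link $l$, the union bound and (1) give
$$2F_l\le F_l+\sum_{i\in C(l)}F_i\le c .$$
Hence $z_l\le\theta$, and the same holds for all links below $l$. On $[0,1/2]$ we have $-\ln(1-F)\le(2\ln2)F$. Sum this over the aggregation links entering the sink, and apply (1) there. □

Fix $\beta\in[\theta,1)$, put $p=1-\beta$, and substitute $v_s=x_s^p$. Then $v$ ranges over the box $V=\prod_s[m_s^p,M_s^p]$. Let
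$$G(z)=\int_0^ze^{-\min(y,\theta)}\,dy .$$
We have $G(z)\ge1-e^{-z}$, with equality for $z\le\theta$. Set $g_s(v)=v_s^{1/p}$ on source links and $g_l(v)=G(z_l)$ on aggregation links. The transformed problem is
$$\mathbf Q:\quad\max_{v\in V,\ r\in\Pi}\ f(v)=\sum_sU_s(v_s^{1/p})\quad\text{subject to}\quad g_l(v)\le\min(r_l,M_l)\ \text{ for all }l .$$

### 5.2 Exactness Analysis

**Theorem 1.** Suppose each $x^\beta U_s'(x)$ is nonincreasing. Then $\mathbf Q$ is a convex program, and $x$ is feasible for $\mathbf P$ if and only if $(v,r)$ is feasible for $\mathbf Q$ for some $r$. In particular, $\mathbf Q$ has optimal value $P^*$, and every local maximum of $\mathbf P$ with finite utility is global.

PROOF. If $x$ is feasible, Lemma 1 gives $g(v)=F(x)$, so we may take $r=F(x)$. Conversely, $F(x)\le g(v)$ always holds, so feasibility in $\mathbf Q$ implies feasibility in $\mathbf P$.

The objective is concave because $\partial f/\partial v_s=x_s^\beta U_s'(x_s)/p$ is nonincreasing. Each $g_s$ is convex because $1/p>1$. For an aggregation link, expanding the logarithm gives
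$$z_l^{\,p}=\Big(\sum_{s\in S_l}\sum_{j\ge1}\big(j^{-p}v_s^{\,j}\big)^{1/p}\Big)^{p}.$$
This is the $\ell_{1/p}$ norm of a family of nonnegative convex functions, so it is convex in $v$.

Now $g_l=H(z_l^p)$, where $H(y)=G(y^{1/p})$. With $z=y^{1/p}$,
$$H'(y)=z^\beta e^{-\min(z,\theta)}/p .$$
The function $z^\beta e^{-z}$ increases on $[0,\beta]$, which contains $[0,\theta]$. Thus $H'$ is nonnegative and nondecreasing everywhere, and $g_l$ is convex. The last assertion follows because the substitution is a homeomorphism. □

Taking $\beta=\theta$ covers every weighted $\alpha$-fair utility with $\alpha\ge\theta$. Thus $\alpha\ge\ln2$ always suffices. For the capacity $c=1/2$ used in the first simulation of [1], $\alpha\ge\ln(4/3)\approx0.288$ suffices.

## 6. CROSS LAYER DESIGN

In this section we assume the hypothesis of Theorem 1 and $m_s>0$. We also assume known $r^\circ\in\Pi$ and $\xi>0$ such that
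$$F_l(m)+\xi\le\min(r_l^\circ,M_l)\quad\text{for all }l.$$
Put $v_s^\circ=m_s^p$, $\Delta=\sum_s(U_s(M_s)-U_s(m_s))$ and $\Lambda=\Delta/\xi$.

### 6.1 Primal-Dual Algorithm

With prices $\lambda=(\mu,\nu)\in[0,\Lambda]^{2N}$, the Lagrangian of $\mathbf Q$ is
$$L(v,r,\lambda)=f(v)-\sum_l\mu_l(g_l(v)-r_l)-\sum_l\nu_l(g_l(v)-M_l).$$
Given a stepsize $h$, iteration $t$ performs scheduling, rate control and pricing:
$$r^t\in\arg\max_{r\in\Pi}\sum_l\mu_l^tr_l,\qquad v^{t+1}=[v^t+h\nabla_vL],\qquad\lambda^{t+1}=[\lambda^t-h\nabla_\lambda L].$$
Gradients are taken at $(v^t,r^t,\lambda^t)$, and brackets denote projection onto the respective boxes.

Let $(\bar v,\bar r)$ be the average of the first $T$ iterates, and let $e\ge0$ be its largest constraint violation in $\mathbf Q$. The output is
$$(\hat v,\hat r)=\frac{\xi\,(\bar v,\bar r)+e\,(v^\circ,r^\circ)}{\xi+e}.$$

### 6.2 Convergence Analysis

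Let $D$ be the diameter of $V\times[0,\Lambda]^{2N}$. Let $B$ bound $\|(\nabla_vL,\nabla_\lambda L)\|$ on this box for $r\in\Pi$. It is finite because $0<m_s\le M_s<1$.

**Theorem 2.** Under the assumptions of this section, the rates $\hat x_s=\hat v_s^{1/p}$ are feasible for $\mathbf P$, are supported by $\hat r$, and satisfy
$$U(\hat x)\ge P^*-E,\qquad E=\frac{D^2}{2hT}+\frac{hB^2}{2}.$$
For $h=D/(B\sqrt T)$, the error is at most $DB/\sqrt T$.

PROOF. By convexity, each constraint function at $(\hat v,\hat r)$ is at most $(\xi e-e\xi)/(\xi+e)=0$. This proves feasibility.

Let $(v^*,r^*)$ solve $\mathbf Q$, fix $\lambda$ in the price box, and put $d_t=\|(v^t,\lambda^t)-(v^*,\lambda)\|^2$. Projection is nonexpansive, and $L$ is concave in $v$ and affine in $\lambda$. Hence
$$d_{t+1}\le d_t-2h\big(L(v^*,r^t,\lambda^t)-L(v^t,r^t,\lambda)\big)+h^2B^2 .$$
The choice of $r^t$ gives $L(v^*,r^t,\lambda^t)\ge L(v^*,r^*,\lambda^t)\ge P^*$. Summing over $t$ and applying Jensen's inequality yields $L(\bar v,\bar r,\lambda)\ge P^*-E$.

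Put price $\Lambda$ on a most violated constraint, if there is one, and zero elsewhere. Then $f(\bar v)-\Lambda e\ge P^*-E$. Concavity gives $f(\hat v)\ge f(\bar v)-e\Delta/\xi=f(\bar v)-\Lambda e$. □

### 6.3 Distributed Implementation

The gradient needed by source $s$ is
$$\frac{\partial L}{\partial v_s}=\frac{x_s^\beta}{p}\Big(U_s'(x_s)-\mu_s-\nu_s-\frac1{1-x_s}\sum_l(\mu_l+\nu_l)e^{-\min(z_l,\theta)}\Big),$$
where the sum runs over the aggregation links on its path. An upward pass computes the $z_l$, and a downward pass computes these path sums. Price updates are local.

In the node-exclusive model, scheduling is maximum weight matching on a tree, which the same two passes solve exactly. Each node reports the best weight in its subtree with and without itself being available for matching, and decisions then travel downward. An iteration therefore sends $O(1)$ numbers per link. Other conflict graphs require their own exact scheduler.

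## 7. COMPLEXITY THRESHOLD

**Theorem 3.** Fix rational $c\in(0,1]$ and $\alpha>0$. Consider node-exclusive instances with rational data, capacities at most $c$ and weighted $\alpha$-fair utilities.

(a) If $\alpha\ge\theta$, a feasible $x$ with $U(x)\ge P^*-\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

(b) If $\alpha<\theta$, computing $P^*$ within an additive error $\varepsilon$, given in binary, is NP-hard.

Below, "poly" denotes a polynomial in the input size.

### 7.1 The Tractable Side

We use the ellipsoid method in the following form [14, Section 4.3]. Suppose a convex body in $[0,1]^n$ has a weak membership oracle and contains a known ball of radius $\delta$. Then an efficiently computable concave $K$-Lipschitz function can be maximized over it, within $\varepsilon$ in both value and distance, in time polynomial in $n$ and $\log(K/(\delta\varepsilon))$.

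PROOF OF THEOREM 3(a). Apply Theorem 1 with $\beta=\min(\alpha,0.7)$, describing $\Pi$ by (1). A source occurring in an upper constraint that is tight at $m$ must stay at $m_s$, so we fix it there. All other upper constraints have slack at least $2^{-\mathrm{poly}}$ at $m$. In the remaining coordinates, the feasible set of $v$ therefore contains a known box of side $2^{-\mathrm{poly}}$.

The center $v'$ of this box satisfies $P^*-f(v')\le2^{\mathrm{poly}}$. Moving an optimum a fraction $\varepsilon'=\varepsilon2^{-\mathrm{poly}}$ toward $v'$ loses at most $\varepsilon/2$, so we may impose $v\ge\varepsilon'v'$. The Lipschitz constant of $f$ is then at most $2^{\mathrm{poly}}\varepsilon^{-O(1)}$, and the ellipsoid method applies. Run it to sufficient accuracy and round its output slightly down, without passing the lower bounds. This gives exact feasibility. □

### 7.2 A Hard Problem on Trees

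A *tree program* has a rooted tree and a variable $d_s\in[0,\bar d_s]$ at each leaf. Let $d_u$ be the sum of the variables below node $u$, with $d_0$ the sum at the root. Each internal node imposes one constraint
$$\sum_{i\text{ child of }u}a_id_i\le b_u,$$
where the $a_i$ are positive integers and $b_u\ge0$. With $A=\sum_s\bar d_s$ and weights $w_s>0$, the goal is to maximize
$$\Psi(d)=(A-d_0)^2+\sum_sw_sd_s .$$

**Lemma 2.** From a 3-SAT formula with $J$ clauses, one can compute in polynomial time a tree program and a rational $\Psi_0$ with the following property. If the formula is satisfiable, $\max\Psi=\Psi_0$. Otherwise, $\max\Psi\le\Psi_0-1/J$.

PROOF. *Encoding.* Associate the $i$th Boolean variable with the $i$th prime, and let $Z$ be the product of these primes. An integer $t$ sets a variable to true when its prime divides $t$. By the Chinese remainder theorem, every assignment arises from some $t\in[0,Z]$.

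The set $A_j$ of integers satisfying clause $j$ is nonempty and symmetric. It has a polynomially bounded period $q_j$, the product of the clause's primes. Let $f_j$ be the piecewise linear interpolant of $t^2$ on $A_j$. It is convex and even, and
$$f_j(y+h)=f_j(y)+2hy+h^2\qquad\text{whenever }q_j\mid h.\tag{2}$$
Between consecutive $a,b\in A_j$, we have $f_j(t)-t^2=(t-a)(b-t)$. This difference vanishes on $A_j$, is at least $1$ at other integers, and is concave between consecutive integers. Consequently
$$\max_{t\in[0,Z]}\Big(t^2-\frac1J\sum_jf_j(t)\Big)\tag{3}$$
is $0$ for a satisfiable formula, and at most $-1/J$ otherwise.

*Gates.* We build a tree whose leaves are interval variables. Each gate outputs an affine function of its inputs and may impose one equation on them. Costs are affine. We say that the tree *represents* a function on an interval if its possible outputs form that interval and its minimum cost at each output equals the function.

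For $h=q_j$, take leaves $y_i\in[0,1]$, for $-h\le i<h$, with output $-h+\sum_iy_i$ and cost
$$f_j(-h)+\sum_i\big(f_j(i+1)-f_j(i)\big)y_i .$$
By convexity this represents $f_j$ on $[-h,h]$.

Suppose a tree with output $y$ represents $f_j$ on $[-h,h]$, where $q_j\mid h$. Add leaves $a,b\in[0,2h]$ and a *folding gate* with equation $a+b-y=h$, output $t=a-b$ and extra cost $2hy+h^2$. For given $t$, the value $y+h$ ranges over $[|t|,2h]$. By (2), the minimum cost is $f_j(|t|)=f_j(t)$. The interval has thus doubled, and $O(\log Z)$ foldings cover $[0,Z]$.

Join these $J$ trees and one leaf in $[0,Z]$ by *equality gates*, each with equation $y_1-y_2=0$ and output $y_1$. The result represents $\sum_jf_j$ on $[0,Z]$.

*Normalization.* An output $y$ can be multiplied by $-k<0$ as follows. Add a cost-free leaf $y'$ with a sufficiently wide interval, impose $(1+k)y+y'=0$, and output $y+y'$. Two such gates multiply by a positive number.

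Using its equation, write the output of a folding gate as $3a+b-2y-2h$, and that of an equality gate as $3y_1-2y_2$. Rescale their inputs to $(3a,b,-2y)$ and $(3y_1,-2y_2)$. Now every gate outputs the sum of its inputs plus a constant, and every equation has positive coefficients.

Shift the leaf intervals to start at zero and clear denominators. The equations become $\sum_ia_id_i=b_u$, with $b_u\ge0$ since they are solvable. Gates without an equation receive a redundant inequality. As $t-d_0$ is constant, (3) is the maximum of $(A-d_0)^2$ plus an affine function of $d$.

*Relaxation.* Replace the equations by "$\le$", and subtract $\Omega$ times their total slack from the objective. The objective is convex, so it attains its maximum at a vertex. Vertices have polynomial encoding length, so their total slack is either zero or at least $2^{-\mathrm{poly}}$. The unpenalized objective is bounded in absolute value by $2^{\mathrm{poly}}$. Hence a sufficiently large $\Omega=2^{\mathrm{poly}}$ leaves the maximum unchanged.

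The root has an equation in which every leaf has a positive coefficient. A large enough $\Omega$ therefore also makes every $w_s$ positive. Dropping the constant term defines $\Psi$ and $\Psi_0$. □

### 7.3 The Hard Side

PROOF OF THEOREM 3(b). We produce the square in $\Psi$ from two heavily loaded branches. The linear part comes from a subtree whose rates are so small that aggregation is almost additive.

*The branches.* A branch is a path of aggregation nodes that merges $k$ sources one at a time. Its capacities are $c$, its minimum rates are $0$, and its utilities are $x^{1-\alpha}$. Since $(1-e^{-z})^{1-\alpha}$ is concave in $z$, a branch with outgoing rate $X$ has utility at most
$$W(X)=kx^{1-\alpha},\qquad x=1-(1-X)^{1/k}.$$
Equal source rates $x$ attain this value, and they satisfy (1) inside the branch if $2X+x\le c$. We have $W'(X)=(1-\alpha)x^{-\alpha}(1-x)^{1-k}$, so
$$W''(X)>0\iff(k-1)x/(1-x)>\alpha .$$

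As $\alpha<\theta$, there is a rational $X_0$ with $1-e^{-\alpha}<X_0<c/2$. At $X_0$, letting $k\to\infty$ gives $x\to0$ and $kx\to-\ln(1-X_0)>\alpha$. Fix $k$ such that $\kappa=W''(X_0)>0$ and $2X_0+x<c$. These constants depend only on $\alpha$ and $c$. For small $\tau\ge0$, the function
$$R(\tau)=W(X_0+\tau)+W(X_0-\tau)=2W(X_0)+\kappa\tau^2+O(\tau^4)\tag{4}$$
is nondecreasing.

*The program subtree.* Take the program of Lemma 2. Let $\rho=2^{-\mathrm{poly}}$ be sufficiently small, and put $\sigma=\rho^5$. The notation $O^*(\cdot)$ hides factors $2^{\mathrm{poly}}$ that do not depend on $\rho$.

Set $\gamma_0=2/c$. Going downward, put $K_u=\lceil\gamma_u\rceil+1$ and $\gamma_i=K_ua_i-\gamma_u\ge1$ for each child $i$ of $u$. Give the link leaving program node $u$ capacity $\rho^4/\gamma_u$. Leaf $s$ becomes a source with rate $x_s=\sigma(1+\rho d_s)$, and its rate bounds enforce $0\le d_s\le\bar d_s$.

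Its utility is $\omega_sx^{1-\alpha}$, with rational $\omega_s$ chosen so that $(1-\alpha)\omega_s\sigma^{1-\alpha}\rho=\kappa\rho^4w_s(1+O(\rho))$. Then
$$U_s(x_s)-U_s(\sigma)=\kappa\rho^4w_sd_s+O^*(\rho^5).\tag{5}$$

A *ballast* is a source with fixed rate $\sigma$ and utility $x^{1-\alpha}$. Giving its link capacity $\sigma/\chi$ makes it occupy a prescribed share $\chi$ in (1). Attach one ballast to each internal program node; two more will be added below. Let $n'$ count all ballasts and program sources. Each has rate at most $2\sigma$, and we put $\delta=2n'\sigma$.

On a program link, the partial derivatives of $F_u$ with respect to the sources below it lie in $[1-\delta,1]$. Therefore $y_u=(F_u(x)-F_u(m))/\rho^6$ satisfies
$$(1-\delta)d_u\le y_u\le d_u.\tag{6}$$
The share of this link in (1) is a constant of size $O^*(\rho)$ plus $\rho^2\gamma_uy_u$. Choose the ballast at $u$ so that (1) reads
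$$\gamma_uy_u+\sum_i\gamma_iy_i\le K_ub_u.\tag{7}$$
With $d$ in place of $y$, this is exactly the program constraint at $u$. By (6), a feasible $d$ satisfies (7). Conversely, (7) at all nodes implies that $(1-\delta)d$ is feasible for the program.

*The connection.* A hub node receives the root link of the program, the first branch with rate $X$, and a ballast. It sends rate $Y$ to the sink over a link of capacity $c$, so $X\le Y\le X+\delta$. The sink also receives the second branch, with rate $X'$, and a ballast.

Give the outgoing link of the second branch maximum rate $X_0$. All unspecified maximum rates are $1/2$. Choose the two ballasts so that the remaining constraints read
$$\frac{X+Y}2+\rho^2y_0\le X_0+\rho^2A,\qquad Y+X'\le2X_0,\qquad X'\le X_0.\tag{8}$$
Every ballast share is below $1$ and tends to $1$ or to $1-2X_0/c>0$ as $\rho\to0$. Thus all capacities lie in $(0,c]$ for small $\rho$. All data have polynomial encoding length.

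*The optimal value.* Given a feasible $d$, put $\tau=\rho^2(A-d_0)$. Use equal source rates in each branch, with $X=X_0+\tau-\delta$ and $X'=X_0-\tau$. Then (7) and (8) hold, and the branches earn $R(\tau)-O^*(\rho^5)$.

Conversely, take a feasible allocation. Put $d'=(1-\delta)d$ and $\tau=\rho^2(A-d_0')\ge0$. By (6) and (8), $X\le X_0+\tau$, $X+X'\le2X_0$ and $X'\le X_0$. If $X\le X_0$, the branches earn at most $R(0)$. Otherwise they earn at most $R(X-X_0)$. Both values are at most $R(\tau)$.

Together with (4) and (5), these two bounds give
$$P^*=C_0+\kappa\rho^4\big(\max\Psi+O^*(\rho)\big),$$
where $C_0$ is $2W(X_0)$ plus the utilities of the $n'$ small sources at rate $\sigma$. Both $C_0$ and $\kappa$ can be computed to polynomially many bits. Choose $\rho$ so that the $O^*(\rho)$ term is below $1/(8J)$ in absolute value. By Lemma 2, knowing $P^*$ within $\kappa\rho^4/(8J)$ decides satisfiability. □

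## 8. GENERAL CONCAVE UTILITIES

Theorem 3(b) concerns exponentially small errors. We now show that any prescribed relative error is attainable without a curvature condition. Throughout this section, $U(m)$ is finite and $0<\varepsilon<1$. We seek a feasible $x$ with
$$U(x)-U(m)\ge(1-\varepsilon)\big(P^*-U(m)\big).\tag{9}$$
For nonnegative utilities, (9) implies $U(x)\ge(1-\varepsilon)P^*$.

Put $\zeta_s=z_s(x)-z_s(m)$ for relayed sources, and $\zeta_s=x_s-m_s$ for direct ones. With $\zeta_l=\sum_{s\in S_l}\zeta_s$, we have $F_l(x)-F_l(m)=\phi_l(\zeta_l)$. Here $\phi_l(y)=y$ on direct links, and $\phi_l(y)=(1-F_l(m))(1-e^{-y})$ elsewhere.

The gain $\Gamma(\zeta)=U(x)-U(m)$ is concave and increasing, with $\Gamma(0)=0$. So if $\zeta^*$ is optimal, any feasible point with gain at least $\Gamma((1-\varepsilon)\zeta^*)$ satisfies (9).

### 8.1 Arbitrary Additional Conflicts

**Theorem 4.** For every single-radio conflict graph, an allocation satisfying (9) is obtained by solving at most $(n+1)^{3/\varepsilon}$ programs. Each maximizes the concave function $\Gamma$ subject to $r\in\Pi$ and $O(N)$ linear constraints.

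PROOF. Let $\psi(y)=(1-e^{-y})/y=\int_0^1e^{-yt}dt$. The quantity $-\psi'/\psi$ is the mean of a nonincreasing density on $[0,1]$, so it lies in $[0,1/2]$.

Number the relayed sources in depth-first order. For each link that is not direct, $S_l$ is then an interval $\{i+1,\dots,j\}$. Enumerate the integer sequences $0=k_0\le k_1\le\dots\le3/\varepsilon$, with one term after $k_0$ per relayed source. There are at most $(n+1)^{3/\varepsilon}$ of them.

For each sequence, put $a_l=(\varepsilon/2)\max(0,k_j-k_i-1)$. Maximize $\Gamma$ subject to $\zeta\ge0$, $r\in\Pi$, the exact linear constraints on direct links, and, on all other links,
$$\zeta_l\ge a_l,\qquad F_l(m)+(1-F_l(m))\psi(a_l)\zeta_l\le\min(r_l,M_l).$$
Since $\psi(\zeta_l)\le\psi(a_l)$, every solution is feasible for $\mathbf P$. We return the best one.

Consider $\zeta=(1-\varepsilon)\zeta^*$ and $k_j=\lfloor(2/\varepsilon)\sum_{s\le j}\zeta_s\rfloor$. Lemma 1 gives $k_j\le(4\ln2)/\varepsilon<3/\varepsilon$, so this sequence is enumerated. It satisfies $a_l\le\zeta_l\le a_l+\varepsilon$. Since $\zeta_l^*\le\ln2$, we get $\zeta_l^*-a_l\le2\varepsilon$. Hence
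$$\psi(a_l)\zeta_l\le e^\varepsilon(1-\varepsilon)\psi(\zeta_l^*)\zeta_l^*\le1-e^{-\zeta_l^*}.$$
Thus $\zeta$, with the optimal schedule, is feasible for that program. □

### 8.2 Node-Exclusive Interference

**Theorem 5.** In the node-exclusive model, an allocation satisfying (9) can be found with $O(N^7/\varepsilon^3)$ arithmetic operations and evaluations of $\exp$, $\ln$ and the utilities.

PROOF. Besides $\zeta\ge0$, the constraints are
$$\phi_l(\zeta_l)\le M_l-F_l(m),\qquad\sum_{l\text{ incident to }u}\phi_l(\zeta_l)/c_l\le b_u,\tag{10}$$
where $b_u$ is the slack of (1) at $m$. Let $D_s$ be the largest feasible $\zeta_s$ when all other increments are zero. It is explicit, since each $F_l$ is affine in $x_s$. Put $D_l=\sum_{s\in S_l}D_s$, and note that $\zeta_l^*\le D_l$. Discard the links with $D_l=0$, which include all links at nodes with $b_u=0$.

Let $\eta=1/\lceil10N^2/\varepsilon\rceil$. Label each link with an integer $j_l\in[0,2/\eta]$, and write $y_l=j_l\eta D_l$. Call a labeling *admissible* if, at all aggregation links, all links and all nodes respectively,
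$$j_l=\sum_{i\in C(l)}\Big\lceil\frac{j_iD_i}{D_l}\Big\rceil,\qquad\phi_l(y_l)\le M_l-F_l(m),\qquad\sum_{l\text{ incident to }u}\Big\lceil\frac{\phi_l(y_l)}{c_l\eta b_u}\Big\rceil\le\frac1\eta .$$
The first condition gives $y_l\ge\sum_{s\in S_l}y_s$. So $\zeta_s=y_s$ is feasible for every admissible labeling.

We claim that the source labels $j_s=\lceil(1-\varepsilon)\zeta_s^*/(\eta D_s)\rceil$ extend to an admissible labeling. Define the other labels by the first condition. At most $2N$ roundings affect $y_l$, each by at most $\eta D_l$. Therefore
$$y_l\le(1-\varepsilon)\zeta_l^*+2N\eta D_l\le2D_l .$$

Each $\phi_l$ is concave. It is either linear or satisfies $\phi_l'\ge\phi_l'(0)/2$ on $[0,\ln2]$. In the latter case, Lemma 1 places $\zeta_l^*$ and each $D_s$, $s\in S_l$, in that interval. It follows that
$$\phi_l((1-\varepsilon)\zeta_l^*)\le(1-\varepsilon/2)\phi_l(\zeta_l^*),\qquad\phi_l'(0)D_s\le2\phi_l(D_s),$$
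and hence
$$\phi_l(y_l)\le(1-\varepsilon/2)\phi_l(\zeta_l^*)+4N\eta\sum_{s\in S_l}\phi_l(D_s).$$
The point $\zeta^*$ and each single-source point $D_s$ satisfy (10). So $y$ uses at most a fraction $1-\varepsilon/2+4N^2\eta$ of each right-hand side. The ceilings at a node add a fraction at most $N\eta$. Since $5N^2\eta\le\varepsilon/2$, the claim follows.

The best admissible labeling therefore satisfies (9). To find it, store for each link and label the best gain in its subtree. A node processes its children one at a time, keeping the best gain for each pair of partial sums in the first and third conditions. It then includes its outgoing link, if it has one, and checks the conditions. There are $O(\eta^{-2})$ pairs and $O(\eta^{-1})$ labels per child, so the total work is $O(N\eta^{-3})$. □

## 9. DISCUSSIONS

In [1], a node that both senses and relays is given an extra leaf, joined to it by a virtual link that uses no airtime. The theorems above concern physical links. We show here that exact convexity extends to such dual-role nodes.

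If no neighbor of the sink has a dual role, the proof of Lemma 1 still applies to the aggregation links entering the sink. The bound passes to all links below them, so Theorem 1 is unchanged.

For an arbitrary placement, $\mathbf P$ is convex in $v_s=\ln x_s$ whenever each $U_s(e^v)$ is concave. This covers $\alpha\ge1$. To see it, consider a neighbor of the sink with own rate $a$, possibly zero, whose other sources have aggregate rate $y$. Constraint (1) gives $1-(1-a)(1-y)+y\le1$. The source rates in its subtree therefore sum to at most
$$a-\ln(1-y)\le a+\frac y{1-y}\le1 .$$
The bounds $\sum_se^{v_s}\le1$, one for each such subtree, define a convex set. On this set, the second derivative of $F_l$ in a direction $d$ is
$$(1-F_l)\Big(\sum_{s\in S_l}\frac{b_s^2}{x_s}-\Big(\sum_{s\in S_l}b_s\Big)^2\Big),\qquad b_s=\frac{d_sx_s}{1-x_s}.$$
It is nonnegative by the Cauchy–Schwarz inequality, so all constraints are convex.

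## 10. PERFORMANCE COMPARISON

A small example shows that no sharper analysis of the scheme in [1] could give our guarantees. Take two direct sources with utility $\ln x$, capacities $c_1<1$ and $c_2=1/2$, and bounds $m_s=0$, $M_s=c_s$. The optimum gives each link half of the time.

Put $\tilde c=-\ln(1-c_1)$. The scheme of [1] gives the first link the time share $a$ that maximizes
$$\ln(1-e^{-a\tilde c})+\ln(1-2^{-(1-a)}).$$
The first-order condition is $\tilde c/(e^{a\tilde c}-1)=\ln2/(2^{1-a}-1)$, and its right side is at least $\ln2$. Thus $a\le\tilde c^{-1}\ln(1+\tilde c/\ln2)$, which tends to $0$ as $c_1\to1$.

The resulting utility loss is $-\ln(4a(1-a))$, and it tends to infinity. By Theorem 1, the solution of $\mathbf Q$ has zero loss on every single-radio instance with these utilities.

## 11. CONCLUSIONS

In single-radio aggregation trees with capacities at most $c$, weighted $\alpha$-fair rate allocation is exactly convex when $\alpha\ge-\ln(1-c/2)$. Below this value, high-precision optimization is NP-hard even under node-exclusive interference. Concave utilities that are finite at the minimum rates still admit arbitrarily good approximation, and the scheme is fully polynomial in the node-exclusive model.

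## 12. REFERENCES

[1] L. Su, Y. Gao, Y. Yang, and G. Cao, "Towards optimal rate allocation for data aggregation in wireless sensor networks," in *MobiHoc*, 2011.

[2] F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, 1998.

[3] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, 2000.

[4] X. Lin, N. Shroff, and R. Srikant, "A tutorial on cross-layer optimization in wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

[5] J.-W. Lee, M. Chiang, and A. R. Calderbank, "Utility-optimal random-access control," *IEEE Trans. Wireless Commun.*, vol. 6, 2007.

[6] D. J. Leith, V. G. Subramanian, and K. R. Duffy, "Log-convexity of rate region in 802.11e WLANs," *IEEE Commun. Lett.*, vol. 14, 2010.

[7] V. G. Subramanian and D. J. Leith, "Convexity conditions for 802.11 WLANs," arXiv:1206.3120, 2012.

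[8] A. Nedić and A. Ozdaglar, "Subgradient methods for saddle-point problems," *J. Optim. Theory Appl.*, vol. 142, 2009.

[9] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *J. Global Optim.*, vol. 1, 1991.

[10] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *STOC*, 1973.

[11] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[12] B. Beach, R. Hildebrand, and J. Huchette, "Compact mixed-integer programming relaxations in quadratic optimization," arXiv:2011.08823, 2020.

[13] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, 1975.

[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
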